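# Stale Prototypes: A Sunflower Dichotomy and Sharp Stability Thresholds for Asynchronous Personalized Multimodal Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity-aware potential games couple the clients of a multimodal federation only through the modalities they share. We determine when such a game still reaches equilibrium if clients respond to stale prototypes. If the modality sets in each connected component form a sunflower, best responses converge for all strongly convex losses and all finite delays. For every other modality pattern and every choice of weights, some strongly convex quadratic game diverges exponentially under bounded, periodic, in-order latencies. Once delays may be unbounded, the same game defeats every learning rule that does not wait for fresh messages. We also identify the parameter that governs the stability margin, the *overlap width* $r$. In the worst case, clients can tolerate a responsiveness of $\Theta(1/\sqrt r)$ if messages may be reordered, and $\Theta(1/\log r)$ if they are read in order. The second bound is beyond the reach of maximum-norm contraction arguments, and follows from an energy that counts jumps at all scales.

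## 1. Introduction

Personalized federated learning trains one model per client and shares information through a coupling penalty (Hanzely & Richtárik, 2020). In the multimodal setting, clients also differ in what they observe. C. Wang et al. (2026) treat a client's modality set as its *identity* and couple two clients only on their overlap. The result is an exact potential game (Monderer & Shapley, 1996), which their method GeoEvo solves approximately by sending each client a prototype of its neighbors.

Their analysis proceeds in rounds and assumes that cumulative prototype drift is bounded. They leave asynchronous populations as an open direction. There is reason for optimism: when all clients share the same variables, proximal updates toward stale neighbor averages converge with parameters that do not depend on the delay (Wu et al., 2023).

This raises a basic question: *does collaboration on partial overlaps tolerate staleness as well as collaboration on a common model?* We show that it does so only when all overlaps in a connected component are equal. Otherwise delays can splice modalities from different moments, and repeated splicing amplifies error. One audio client, one video client and one audio-visual client suffice.

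The paper makes three contributions. (i) **Exact Dichotomy.** We characterize the modality patterns that tolerate all delays at every coupling strength. The characterization holds for each fixed choice of weights, and no non-blocking learning rule enlarges the class. (ii) **Convergence Beyond Maximum Norms.** We prove geometric convergence under unbounded in-order delays, with a condition that is logarithmic in the overlap width. It is independent of the number of clients and the dimension, and it holds in all nonpositively curved structure spaces. (iii) **Sharp Thresholds.** We give matching divergent games, and show that independent random latencies are harmless for every modality pattern.

## 2. Problem Formulation

### 2.1. Identity-Aware Potential Game

Each modality $m$ has a structure space $(\mathcal Z_m,d)$, which we take to be a Hadamard space, that is, a complete CAT(0) space. Examples include Euclidean space, hyperbolic space and the Fisher–Rao geometry of centered Gaussians.

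There are finitely many clients and modalities. Client $k$ has identity $\mathcal M_k$, and clients $k\ne j$ are *neighbors* if $S_{kj}=\mathcal M_k\cap\mathcal M_j$ is nonempty. Neighbors have weights $\omega_{kj}=\omega_{jk}>0$, which absorb the coupling constant. Isolated clients are ignored, and sums over $j$ run over neighbors.

The strategy $z_k=(z_k^m)$ lists the representations of the modalities that $k$ shares with someone. The loss $f_k(z_k)$ is the weighted local risk after all other parameters have been minimized out. Put

$$
\Omega_{km}=\sum_{j:\,m\in S_{kj}}\omega_{kj},\qquad
\delta_{kj}(z,z')^2=\omega_{kj}\sum_{m\in S_{kj}}d(z^m,z'^m)^2,\qquad
d_k^2=\sum_j\delta_{kj}^2 .
$$

The exact potential is $V=\sum_kf_k(z_k)+\frac12\sum_{k<j}\delta_{kj}(z_k,z_j)^2$. Given a *view* $x=(x_j)_j$ of its neighbors, client $k$ has best response

$$
\mathrm{BR}_k(x)=\arg\min_z\Big\{f_k(z)+\tfrac12\sum_j\delta_{kj}(z,x_j)^2\Big\}.
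$$

In Euclidean spaces, this depends on $x$ only through the prototype $Z_k^m=\Omega_{km}^{-1}\sum_{j:\,m\in S_{kj}}\omega_{kj}x_j^m$.

**Assumption 2.1** (Responsiveness). For some $\gamma\in(0,1)$, each $f_k$ is proper, lower semicontinuous and $\frac{1-\gamma}{\gamma}$-strongly geodesically convex with respect to $d_k$.

This is assumed throughout. If the losses are $\mu$-strongly convex in the unweighted metric and $\Omega_{km}\le\Omega$, one can take $\gamma=\Omega/(\Omega+\mu)$. Strong collaboration therefore corresponds to $\gamma$ near 1.

### 2.2. Asynchronous Play

**Definition 2.2** (Schedules). Each client updates in infinitely many rounds. If $k$ updates in round $t$, then

$$
z_k(t+1)=\mathrm{BR}_k\big((z_j(\tau_{kj}(t)))_j\big),\qquad 0\le\tau_{kj}(t)\le t,\quad \tau_{kj}(t)\to\infty. \tag{1}
$$

Otherwise $z_k(t+1)=z_k(t)$. A schedule is:

- *in-order* if each $\tau_{kj}$ is nondecreasing;
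- a *server schedule* if it is in-order, all clients update in every round, and $\tau_{kj}=\sigma_j$ does not depend on $k$;
- *periodic* if its update pattern and delays repeat after a finite prefix.

A server schedule models a server that builds all prototypes from one table, which holds the newest upload received from each client.

Epochs start at $T_0=0$. The time $T_{n+1}$ is the first from which every current strategy results from an update whose reads all have $\tau\ge T_n$.

**Definition 2.3** (Non-Blocking Rule). A learning rule chooses a client's next strategy as an arbitrary function of the game and the client's history, including timestamps. It is *non-blocking* if, whenever the client's view is eventually frozen, its strategy converges to the best response to that view.

A client must behave this way if it is to end at an optimal strategy after its neighbors leave. Examples are best response with any fixed positive damping factor and, in Euclidean spaces, fictitious play.

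### 2.3. Sunflowers and Overlap Width

A family of sets is a *sunflower* if all its pairwise intersections are equal.

**Definition 2.4** (Width). Let $r_k$ be the greatest length of a sequence of neighbors of $k$ in which each shares with $k$ a modality held by no earlier member. The *overlap width* is $r=\max_kr_k$. Its weighted version is

$$
\chi=\max_k\sum_j\beta_{kj}^2,\qquad \beta_{kj}^2=\max_{m\in S_{kj}}\frac{\omega_{kj}}{\Omega_{km}}.
$$

**Proposition 2.5** (Width Controls All Weights). *We have $1\le\chi\le r\le\max_k|\mathcal M_k|$. Moreover, $r=1$ if and only if the identities in each connected component of the neighbor graph form a sunflower.*

**Lemma 2.6** (Response Inequality). *We have $\delta_{kj}\le\beta_{kj}d_k$. For any views $x,x'$ there are $u_j\in[0,\beta_{kj}]$ with $\sum_ju_j^2\le1$ such that*

$$
d_k(\mathrm{BR}_k(x),\mathrm{BR}_k(x'))\le\gamma\sum_ju_j\,\delta_{kj}(x_j,x_j')\le\gamma\Big(\sum_j\delta_{kj}(x_j,x_j')^2\Big)^{1/2}. \tag{2}
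$$

*The game has a unique Nash equilibrium $z^\star$.*

Write $D(t)^2=\sum_kd_k(z_k(t),z_k^\star)^2$. Play *converges* if $D(t)\to0$, and *diverges exponentially* if $\limsup_t D(t)^{1/t}>1$.

*Appendix B proves both statements.*

## 3. Methodology

### 3.1. Jump Energy

Squared error summed over time behaves well when modalities are combined or separated, but delays can inflate it by repeating a message. Maximum error over time is unaffected by repetition, but its square loses a factor $\chi$ when modalities are separated. The following quantity is unaffected by repetition and loses only logarithmic factors.

**Definition 3.1** (Jump Energy). Let $y=(y_0,\dots,y_T)$ be a sequence in a pseudometric space with distance $\delta$. Let $N_\ell(y)$ be the largest $n$ for which there are times $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\delta(y_{s_i},y_{t_i})>\ell$ for all $i$. Set

$$
\mathcal E_\delta(y)=\int_0^\infty2\ell\,N_\ell(y)\,d\ell .
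$$

**Lemma 3.2** (Merging). *For any finite sequence of views $x(t)$, the responses $y_t=\mathrm{BR}_k(x(t))$ satisfy*

$$
\mathcal E_{d_k}(y)\le56\,\gamma^2\ln(2\chi)\sum_j\mathcal E_{\delta_{kj}}(x_j).
$$

**Lemma 3.3** (Splitting). *Every finite sequence $y$ of strategies of client $k$ satisfies*

$$
\sum_j\mathcal E_{\delta_{kj}}(y)\le24000\ln(2\chi)\,\mathcal E_{d_k}(y).
$$

### 3.2. Staleness as Crossover

For divergence we use games whose simultaneous best-response map $\mathsf T$ is linear on a Euclidean space of profiles. Put $\mathsf S=\mathsf T^2$. Suppose that $\mathsf S^n$ converges to the orthogonal projection $\mathsf F$ onto $\mathcal F=\ker(\mathsf S-I)$. Let $\Pi$ project onto the entry of one client $j$.

A *move* takes a list of profiles and two nondecreasing index sequences $i,i'$, and returns a new list:

$$
(x_1,\dots,x_n)\longmapsto\Big(\mathsf S\big(\Pi x_{i(l)}+(I-\Pi)x_{i'(l)}\big)\Big)_{l=1}^{n'}. \tag{3}
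$$

A *block* is a finite composition of moves. An operator $E$ on $\mathcal F$ is a *crossover* if the map $(x,y)\mapsto(x,\,x+E(y-x),\,y)$ on $\mathcal F^2$ is a limit of blocks restricted to $\mathcal F^2$.

**Lemma 3.4** (Crossover Calculus).

1. *Server schedules realize every sequence of moves, starting from the list $(z(0),z(1))$. Repeating a block gives a periodic schedule.*
2. *The restrictions to $\mathcal F$ of $E_1=\mathsf F\Pi$ and $E_2=\mathsf F\Pi\mathsf S\Pi$ are crossovers.*
3. *Crossovers are closed under limits, products and $E\mapsto I-E$.*

**Lemma 3.5** (Amplification). *Suppose two self-adjoint crossovers have spectra in $[0,1)$ and simple top eigenvalues. Suppose their unit top eigenvectors $e,e'$ satisfy $0<|\langle e,e'\rangle|<1$. Then $I+\theta ee^*$ is a crossover for some $\theta>0$.*

*Appendix C proves these four lemmas.*

## 4. Theoretical Analysis

### 4.1. The Sunflower Dichotomy

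**Theorem 4.1** (Dichotomy). *Fix any identities and any weights, with Euclidean modalities of dimension at least two. The following are equivalent.*

1. *The identities in each connected component form a sunflower.*
2. *Best response converges for all $\gamma<1$, all losses, all starts and all schedules.*
3. *Best response converges for all strongly convex quadratic losses, all starts and all periodic server schedules.*
4. *For every strongly convex quadratic game, some profile of non-blocking rules converges from every start under every server schedule.*

*If statement 1 fails, then for every $\gamma$ close enough to 1 there is a quadratic game with responsiveness $\gamma$ on which best response diverges exponentially under a periodic server schedule. On that game, every profile of non-blocking rules has unbounded iterates for some start and server schedule.*

*Proof Sketch.* Outside the sunflower case, some client holds shared modalities $a$ and $b$ and has a neighbor holding $a$ but not $b$. A cross-modal alignment loss at the first client gives $E_1$ and $E_2$ different eigenvectors, so Lemma 3.5 applies. Sufficiency is the case $\chi=1$ of Theorem 4.3. $\square$

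*Remark* 4.2 (The GeoEvo Surrogate). GeoEvo replaces the weights $\Omega_{km}$ by one weight per client. The same example diverges under exact minimization of that surrogate (Appendix D.1). Thus bounded prototype drift, Assumption 4.9 of C. Wang et al. (2026), can fail in an asynchronous extension even for strongly convex quadratics and bounded delays.

### 4.2. Convergence under Unbounded Delays

**Theorem 4.3** (Stability Margins). *The following hold in arbitrary Hadamard structure spaces.*

*(a) If $q=\gamma^2\chi<1$, every schedule satisfies $D(t)^2\le\frac{q^n}{1-q}D(0)^2$ for $t\ge T_n$.*

*(b) If $\gamma\le1/(2400\ln(2\chi))$, every in-order schedule satisfies $D(t)^2\le8\cdot4^{-n}D(0)^2$ for $t\ge T_n$, and*

$$
\sum_{t\ge0}\sum_kd_k(z_k(t+1),z_k(t))^2\le8D(0)^2 .
$$

*Proof Sketch.* For (b), a client merges its incoming streams and then splits its output among its links. In-order delays cannot increase jump energy, so the total energy on all links contracts in each epoch. $\square$

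### 4.3. Sharpness

**Theorem 4.4** (Matching Divergence). *Let $r$ exceed a universal constant, and let modalities be Euclidean of dimension at least two. In each case below, best response diverges exponentially on a quadratic game with the stated responsiveness.*

*(a) For every identity system of width $r$ and suitable weights: $\gamma=\sqrt{7/\ln r}$, under a periodic server schedule.*

*(b) For one identity system of width $r$ with unit weights: $\gamma=7/\ln r$, under a periodic in-order schedule.*

*(c) For the system in (b), with $r$ a power of two: $\gamma=5/\sqrt r$, under a schedule with bounded delays and reordering.*

Consequently, a family of identity systems has a positive stability margin, uniformly over weights and schedules, exactly when its width is bounded.

A maximum-norm contraction proves convergence whether or not messages are reordered. By part (c), no such argument can cover all games of width $r$ beyond $\gamma=O(1/\sqrt r)$. Theorem 4.3(b) covers them up to order $1/\log r$.

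### 4.4. Independent Latencies

**Proposition 4.5** (Random Delays Are Harmless). *Let all clients update in every round from the server's table, which initially holds $z(0)$. Let upload $z_j(s)$, $s\ge1$, arrive at time $s+L_j(s)$. Suppose the latencies $L_j(s)\in\{0,1,\dots,\infty\}$ are independent, identically distributed in $s$, and finite with positive probability. Then for all identities and all $\gamma<1$,*

$$
\sum_{t\ge1}\mathbb E D(t)^2\le\frac{\gamma^2}{1-\gamma^2}\sum_kh_k\,d_k(z_k(0),z_k^\star)^2,
$$

*where $h_k<\infty$ is the expected number of rounds in which the table holds upload $0$ of client $k$. In particular, play converges almost surely.*

*Appendix D contains the proofs for this section.*

## 5. Worked Cases

*Table 1.* Supremum of the responsiveness values that guarantee convergence.

| Delays | Sunflowers | Worst case at width at most $r$, for $r\ge2$ |
|---|---|---|
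| Independent latencies | $1$ | $1$ |
| Arbitrary, in order | $1$ | $\Theta(1/\log r)$ |
| Arbitrary, with reordering | $1$ | $\Theta(1/\sqrt r)$ |

**Two Modalities.** The sunflower condition fails exactly when one client is bimodal and the other clients do not all have the same identity. Every such federation can diverge under strong coupling. Since $r\le2$, it is safe under all delays when $\Omega/\mu<1+\sqrt2$.

**Well-Covered Modalities.** Suppose every shared modality of every client is held by at least a fraction $p$ of that client's neighbors, counted by weight. Then $\chi\le1/p$. Hence $\gamma<\sqrt p$ is safe, however many modalities there are.

## 6. Conclusion

Identity-aware games tolerate arbitrary staleness at every coupling strength exactly when their components are sunflowers. Beyond that class, overlap width governs the margin, and reading messages in order improves its worst-case order from $1/\sqrt r$ to $1/\log r$.

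The results have limits. The positive theorems need strong convexity, and the constant in Theorem 4.3(b) is large. For an individual identity system, our bounds place the in-order threshold over all weights between orders $1/\log r$ and $1/\sqrt{\log r}$. The schedules in Theorem 4.1 keep several uploads in transit. Protocols that wait for fresh data or acknowledgments fall outside its impossibility statement.

# A. Related Works

### A.1. Asynchronous Iterations

Chazan & Miranker (1969) characterize linear asynchronous convergence when every scalar coordinate can be delayed separately. Their condition is not necessary here, because a client's strategy travels as one message. Nonlinear theory mostly uses maximum-norm contraction or nested boxes (Bertsekas & Tsitsiklis, 1989; Frommer & Szyld, 2000). Shin et al. (2018) use such a condition for overlapping subproblems.

Mishchenko et al. (2018) and Wu et al. (2023) obtain delay-independent guarantees when all workers share one variable. Theorem 4.3(a) is an argument of this classical type, and its case of equal Euclidean identities is essentially known. Hannah & Yin (2016) handle unbounded delays with step sizes that depend on the delays.

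### A.2. Asynchronous Games

Lei & Shanbhag (2017) study proximal responses in potential games with bounded delays. Z. Wang et al. (2025) prove convergence under a quasidominance condition. Jaggard et al. (2015) show that multiple equilibria allow asynchronous oscillation. The games in Theorem 4.1 have a unique equilibrium and a strongly convex potential. We know of no earlier characterization in terms of the overlap pattern.

### A.3. Analytic and Combinatorial Tools

Jump counts and greedy approximation at dyadic scales come from the theory of variation inequalities (Pisier & Xu, 1988; Jones et al., 2008; Hadac et al., 2009). The example in Appendix D.3 adapts the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970). That variable delays can add energy to a passive network is familiar in control (Lozano et al., 2002). The number $r_k$ is the Grundy covering number of the overlaps of $k$ (Brešar et al., 2014).

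# B. Appendix for the Problem Formulation

### B.1. Proof of Proposition 2.5

Fix $k$. Summing over the neighbors that hold one shared modality gives $\sum_j\beta_{kj}^2\ge1$. Also, $r_k\le|\mathcal M_k|$ by definition.

Order the neighbors by independent exponential variables with rates $\omega_{kj}$. Call $j$ *novel* if it is the first holder of some modality in $S_{kj}$. At most $r_k$ neighbors are novel. For $m\in S_{kj}$, neighbor $j$ is the first holder of $m$ with probability $\omega_{kj}/\Omega_{km}$. So $j$ is novel with probability at least $\beta_{kj}^2$, and taking expectations gives $\sum_j\beta_{kj}^2\le r_k$.

Finally, $r_k=1$ exactly when all overlaps of $k$ coincide. If this holds for every $k$, all edges of a component have the same overlap $S$. Every client in the component then contains $S$, so any two are neighbors and intersect in $S$. The converse is immediate. $\square$

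### B.2. Proof of Lemma 2.6

We use three standard facts about Hadamard spaces (Sturm, 2003; Bačák, 2014).

- The function $\frac12d(\cdot,x)^2$ is 1-strongly convex.
- A proper, lower semicontinuous, $\mu$-strongly convex function $g$ has a unique minimizer $z$, and $g(z')\ge g(z)+\frac\mu2d(z,z')^2$.
- Any four points satisfy $d(z',x)^2+d(z,x')^2-d(z,x)^2-d(z',x')^2\le2d(z,z')d(x,x')$.

Weighted products of Hadamard spaces are again Hadamard.

The bound $\delta_{kj}\le\beta_{kj}d_k$ follows from $d_k(z,z')^2=\sum_m\Omega_{km}d(z^m,z'^m)^2$.

Let $z,z'$ be the responses to $x,x'$. Both payoffs are $1/\gamma$-strongly convex in $d_k$. Add their two growth inequalities, so that the losses cancel. The four-point inequality then gives

$$
\gamma^{-1}d_k(z,z')^2\le\sum_j\delta_{kj}(z,z')\,\delta_{kj}(x_j,x_j').
$$

Take $u_j=\delta_{kj}(z,z')/d_k(z,z')$, or $u=0$ if $z=z'$. This proves (2).

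Squaring (2) and summing over $k$ shows that simultaneous best response is a $\gamma$-contraction in the complete metric $(\sum_kd_k^2)^{1/2}$. Its unique fixed point is the unique equilibrium. $\square$

# C. Appendix for the Methodology

**Notation.** In C.2 and C.3 we fix $k$ and write $\delta_j=\delta_{kj}$ and $\beta_j=\beta_{kj}$. Intervals are *non-overlapping* if they meet only at endpoints.

### C.1. Elementary Properties of Jump Energy

**(E1)** Composing a sequence with a nondecreasing time change cannot increase any $N_\ell$, and hence cannot increase $\mathcal E_\delta$.

**(E2)** Let $a_n(y)=\sup\{\ell:N_\ell(y)\ge n\}$, with value zero if the set is empty. Then $\mathcal E_\delta(y)=\sum_na_n(y)^2$. The $n$th largest increment over any non-overlapping family is at most $a_n(y)$. So every nondecreasing $\psi$ with $\psi(0)=0$ satisfies

$$
\sum_i\psi(\delta(y_{s_i},y_{t_i}))\le\sum_n\psi(a_n(y)).
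$$

**(E3)** Prepending a point $p$ gives $\mathcal E_\delta(p,y)\le3\mathcal E_\delta(y)+2\delta(p,y_T)^2$. Indeed, at most one interval in a family uses $p$. By (E2), its increment is at most $\rho=\delta(p,y_T)+\mathcal E_\delta(y)^{1/2}$. The energy therefore rises by at most $\rho^2$.

### C.2. Proof of Lemma 3.2

Fix $\ell>0$ and an interval on which $y$ moves by more than $\gamma\ell$. Let $\xi_j$ be the increment of $x_j$ on it. By (2), $\sum_ju_j\xi_j>\ell$.

Divide the neighbors into three groups.

- Those with $\xi_j\le\ell\beta_j/(3\sqrt\chi)$ contribute at most $\ell/3$, since $\sum_ju_j\beta_j\le\sqrt\chi$.
- The remaining ones with $\xi_j\le\ell\beta_j$ contribute at most $(\sum\xi_j^2)^{1/2}$, summed over that group.
- Those with $\xi_j>\ell\beta_j$ contribute at most $\sum\beta_j\xi_j$, summed over that group.

One of the last two contributions exceeds $\ell/3$. Hence $\sum_j\psi_{j,\ell}(\xi_j)\ge\ell^2/9$, where

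$$
\psi_{j,\ell}(a)=\min\{a^2,\ell\beta_ja\}\,\mathbf 1\{a>\ell\beta_j/(3\sqrt\chi)\}.
$$

Sum over a largest non-overlapping family and use (E2):

$$
\ell^2N_{\gamma\ell}(y)\le9\sum_j\sum_n\psi_{j,\ell}(a_n(x_j)).
$$

Direct integration gives $\int_0^\infty\psi_{j,\ell}(a)\,d\ell/\ell=a^2(1+\ln(3\sqrt\chi))$. Therefore

$$
\mathcal E_{d_k}(y)=\gamma^2\int_0^\infty2\ell N_{\gamma\ell}(y)\,d\ell\le18\gamma^2(1+\ln(3\sqrt\chi))\sum_j\mathcal E_{\delta_j}(x_j).
$$

Finally, $1+\ln(3\sqrt\chi)\le3.1\ln(2\chi)$ for $\chi\ge1$. $\square$

### C.3. Proof of Lemma 3.3

**Dyadic Approximation.** For $i\in\mathbb Z$, let $n_i=N_{2^i}(y)$, measured in $d_k$. Since $N_\ell$ is nonincreasing in $\ell$,

$$
\sum_i4^in_i\le\tfrac43\,\mathcal E_{d_k}(y). \tag{4}
$$

Set $y^i_0=y_0$. If $d_k(y_t,y^i_{t-1})>2^i$, *reset* $y^i_t=y_t$. Otherwise keep $y^i_t=y^i_{t-1}$. Level $i$ has at most $n_i$ resets, and $d_k(y_t,y^i_t)\le2^i$. For all sufficiently negative $i$, we have $y^i=y$.

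Consider only levels with $n_i\ge1$. The resets of levels $i$ and $i+1$ cut time into at most $3n_i$ *pieces of level $i$*. On such a piece $I$, the number $v_{I,j}=\delta_j(y^i_t,y^{i+1}_t)$ is constant, and

$$
v_{I,j}\le3\beta_j2^i,\qquad\sum_jv_{I,j}^2\le9\cdot4^i. \tag{5}
$$

**Chaining.** Suppose $s<t$ and $y_s\ne y_t$. Let $i^*$ be the least level with no reset in $(s,t]$. Then $y^{i^*}_s=y^{i^*}_t$, so

$$
\delta_j(y_s,y_t)\le\sum_{i<i^*}\big(v_{I_i(s),j}+v_{I_i(t),j}\big), \tag{6}
$$

where $I_i(s)$ is the piece of level $i$ containing $s$. For $i<i^*$, the piece $I_i(s)$ ends in $[s,t)$ and the piece $I_i(t)$ begins in $(s,t]$. Across a non-overlapping family, each piece therefore appears in (6) at most twice.

**Discarding Small Terms.** Suppose the left side of (6) exceeds $\beta_j\ell$. By (5), the levels with $2^i\le\ell/48$ contribute at most $\beta_j\ell/4$.

At most $L=\lceil\log_2(48\sqrt\chi)\rceil$ levels satisfy $\ell/48<2^i\le\ell\sqrt\chi$. At those levels, the terms with $v_{I,j}\le\beta_j\ell/(8L)$ contribute at most another $\beta_j\ell/4$.

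The remaining terms sum to more than $\beta_j\ell/2$. Each belongs to a piece $I$, of level $i(I)$, for which

$$
\ell<\ell_{I,j}:=8Lv_{I,j}/\beta_j+2^{i(I)}/\sqrt\chi .
$$

Counting jumps in $\delta_j$, we obtain

$$
\tfrac12\beta_j\ell\,N_{\beta_j\ell}(y)\le2\sum_Iv_{I,j}\mathbf 1\{\ell<\ell_{I,j}\}.
$$

Integration over $\ell$ yields

$$
\mathcal E_{\delta_j}(y)\le8\sum_I\Big(8Lv_{I,j}^2+2^{i(I)}\beta_jv_{I,j}/\sqrt\chi\Big).
$$

Sum over $j$, using (5), Cauchy–Schwarz and (4):

$$
\sum_j\mathcal E_{\delta_j}(y)\le8(72L+3)\sum_i3n_i4^i\le2400L\,\mathcal E_{d_k}(y).
$$

Finally, $L\le10\ln(2\chi)$. $\square$

### C.4. Proof of Lemma 3.4

**Realization.** Call a list *pending* at round $t$ if $x_l=z(t_l)$ with $t_1\le\dots\le t_n\le t$, and the server has used no upload later than $t_1$. The list $(z(0),z(1))$ is pending at round 1.

In the $l$th of the next $n'$ rounds, set $\sigma_j=t_{i(l)}$ and $\sigma_k=t_{i'(l)}$ for $k\ne j$. This applies $\mathsf T$ to each spliced profile. In the following $n'$ rounds, present these outputs to the server in order, which applies $\mathsf T$ again.

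The resulting list is (3), and it is pending. All $\sigma_k$ are nondecreasing. Repeating a block repeats the delays.

**The Two Crossovers.** Let $x,y\in\mathcal F$. The move with index pairs $(i,i')=(1,1),(2,1),(2,2)$ gives

$$
(x,\ x+\mathsf S\Pi(y-x),\ y).
$$

A further move with pairs $(1,1),(2,1),(3,3)$ changes the middle entry to $x+\mathsf S\Pi\mathsf S\Pi(y-x)$. Repeating the *trivial move*, $i(l)=i'(l)=l$, applies $\mathsf F$ to each entry in the limit. Since $\mathsf F\mathsf S=\mathsf F$, we obtain $E_1$ and $E_2$.

**Closure.** Closure under limits is immediate. Reversing every list turns moves into moves and exchanges the roles of $x$ and $y$. This replaces $E$ by $I-E$.

For products, first form $(x,w,y)$ with $w=x+E(y-x)$. Apply a block for $E'$ to the first two entries, carrying $y$ along as the last entry. This approximates $(x,\,x+E'E(y-x),\,w,\,y)$, and one more move deletes $w$.

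Blocks are continuous linear maps. So the total error can be made arbitrarily small by choosing the block for $E'$ first and then a sufficiently accurate block for $E$. $\square$

### C.5. Proof of Lemma 3.5

Let $E$ be either crossover, and choose $s$ strictly between its two largest eigenvalues. Then

$$
I-(I-E^n)^{\lfloor s^{-n}\rfloor}
$$

converges to the projection onto its top eigenvector. So $A=ee^*$ and $B=e'e'^*$ are crossovers.

With $c=\langle e,e'\rangle$, we have $AB(I-A)(I-B)A=-c^2(1-c^2)A$. The complement of this product is $I+\theta A$, where $\theta=c^2(1-c^2)>0$. $\square$

# D. Appendix for the Theoretical Analysis

**Quadratic Games.** Give client $k$ the inner product that induces $d_k$. Let $P_k$ be self-adjoint with $0\prec P_k\preceq\gamma I$. Then

$$
f_k(z)=\tfrac12\langle z,(P_k^{-1}-I)z\rangle
$$

satisfies Assumption 2.1, and its best response to the prototype $Z_k$ is $P_kZ_k$. We may therefore specify quadratic games by these *response matrices*. Their equilibrium is zero. Coordinates not mentioned in a construction receive the scalar response $\gamma$ and evolve separately.

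### D.1. Proof of Theorem 4.1

Statement 1 implies statement 2 by Proposition 2.5 and Theorem 4.3(a), which is proved independently in D.2. Statement 2 implies statements 3 and 4. Now suppose statement 1 fails.

**The Game.** Since $r\ge2$, there are neighbors $h,j$ and modalities $a,b$ such that $a\in S_{hj}$, $b\notin\mathcal M_j$, and $h$ shares $b$ with another client. We use only the first two coordinates of $a$ and $b$. Profiles carry the inner product $\sum_{k,m}\Omega_{km}\langle z_k^m,z_k'^m\rangle$.

We begin with a limiting game in which all losses vanish except

$$
f_h(z)=\tfrac12(z^b-Uz^a)^\top Q(z^b-Uz^a),\qquad
U=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad Q=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

Then $\mathsf T=\mathsf P\mathsf A$, where $\mathsf A$ forms prototypes and $\mathsf P$ applies responses.

The operator $\mathsf A$ is stochastic and self-adjoint, hence a contraction. The operator $\mathsf P$ is self-adjoint with $0\prec\mathsf P\preceq I$, and it fixes exactly the profiles with $z_h^b=Uz_h^a$.

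Thus $\mathsf T$ is similar to the self-adjoint contraction $\mathsf P^{1/2}\mathsf A\mathsf P^{1/2}$. It follows that $\mathsf S^n$ converges to a projection $\mathsf F$ onto $\mathcal F$. This projection has norm at most one, so it is orthogonal.

**The Fixed Space.** The operator $\mathsf P$ preserves the norm only of vectors that it fixes. Hence $z\in\mathcal F$ if and only if

$$
\mathsf A^2z=z,\qquad\mathsf Pz=z,\qquad\mathsf P\mathsf Az=\mathsf Az .
$$

The holders of a modality form a clique. With at least three holders, $\mathsf A$ is irreducible and aperiodic on that modality, so $\mathsf A^2z=z$ forces them to agree. With two holders, $\mathsf A$ swaps their values. There are two cases.

- *One of $a,b$ has at least three holders.* Then $z_h$ and $(\mathsf Az)_h$ agree on that modality. Both satisfy $z^b=Uz^a$, so they also agree on the other. Hence $\mathcal F$ is the plane of profiles $n(v)$ in which all holders of $a$ have $v$ and all holders of $b$ have $Uv$.
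- *Both have two holders.* Let $n(v)$ assign $v$ to $j$, assign $Uv$ to the other holder of $b$, and assign zero to $h$. Then $\mathcal F$ is the orthogonal sum of this plane and a plane supported on $h$.

In both cases, $\langle n(v),n(v')\rangle=v^\top Gv'$, where $G=w_aI+w_bU^2$ with $w_a\ge\Omega_{ja}$ and $w_b>0$.

**The Crossovers.** Given the prototype $(p,0)$, client $h$ returns $z^a=Rp$. Minimizing first over $z^b$ shows that

$$
R^{-1}=I+\Omega_{ha}^{-1}\,U\big(Q^{-1}+\Omega_{hb}^{-1}I\big)^{-1}U .
$$

So $R$ is symmetric and not diagonal, and $0\prec R\preceq I$.

Consider a profile supported on $j$, which does not hold $b$. In two rounds, its value travels to the other holders of $a$ and back. Therefore $\Pi\mathsf S\Pi$ acts on the entry of $j$ as $R'=\kappa_0I+\kappa_1R$, with $\kappa_0\ge0$, $\kappa_1>0$ and $\kappa_0+\kappa_1\le1$.

Both $E_1$ and $E_2$ are thus self-adjoint, and they vanish on the plane supported on $h$ when it is present. In the orthonormal coordinates $G^{1/2}v$ on the plane $\{n(v)\}$,

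$$
E_1=W:=\Omega_{ja}G^{-1},\qquad E_2=W^{1/2}R'W^{1/2}.
$$

The first matrix is diagonal with distinct entries. The second is not diagonal. Also $0\prec E_2\preceq E_1\prec I$ on this plane. Lemma 3.5 gives a crossover $I+\theta ee^*$, where $e=n(v)$ for some $v\ne0$.

**Exponential Growth.** Take a block approximating this crossover, follow it by a move that deletes the third entry, and precede it by many trivial moves. The resulting block $\mathsf M$, acting on all pairs of profiles, can be made arbitrarily close to

$$
\mathsf M_\infty(x,y)=\big(\mathsf Fx,\ \mathsf Fy+\theta\langle e,y-x\rangle e\big).
$$

This map has the simple eigenvalue $1+\theta$, with left eigenfunctional $\varphi(x,y)=\langle e,y-x\rangle$.

Let $z(0)$ be zero except for $z_h^a(0)=v$. Apply the move with pairs $(1,1),(2,1)$ to $(z(0),z(1))$. The resulting pair has $y-x=\mathsf S\Pi z(1)$. Since $\mathsf F\mathsf S=\mathsf F$,

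$$
\varphi(x,y)=\langle e,\Pi z(1)\rangle=\omega_{hj}|v|^2>0 .
$$

Simple eigenvalues and their eigenfunctionals vary continuously. We can therefore fix $\mathsf M$ with an eigenvalue $\zeta>1$ whose left eigenfunctional $\varphi'$ is nonzero on this pair.

Now replace $\mathsf P$ by $\gamma\mathsf P$, which gives a game with responsiveness $\gamma$. If $\mathsf M$ has $N$ moves, it becomes $\gamma^{2N}\mathsf M$. For all $\gamma$ near 1, we have $\zeta'=\gamma^{2N}\zeta>1$, and $\varphi'$ remains nonzero on the starting pair. Repeating the block gives exponential divergence, so statement 3 fails.

**Non-Blocking Rules.** Fix any such rules and $\varepsilon>0$. Stretch each round of the schedule above, holding the table frozen until every client is within $\varepsilon$ of its best response. Definition 2.3 ensures that each stretch ends. Deliver the uploads of a stretch together, so that only the last one is ever read. This is again a server schedule.

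Each block now differs from its linear version by an additive error $O(\varepsilon)$, uniformly over repetitions. The values of $\varphi'$ after successive blocks satisfy

$$
|\varphi'_{n+1}|\ge\zeta'|\varphi'_n|-C\varepsilon .
$$

For small $\varepsilon$, we have $|\varphi'_0|>C\varepsilon/(\zeta'-1)$, so $|\varphi'_n|\to\infty$. Hence statement 4 fails. $\square$

**Proof of Remark 4.2.** Multiply modality $m\in\{a,b\}$ by $\sqrt{\Omega_{hm}}$ at every client. This commutes with $\mathsf A$ and makes the response of $h$ symmetric in the unweighted inner product. All other responses are scalar. Thus the same dynamics arise from strongly convex quadratic losses with one coupling weight per client. $\square$

### D.2. Proof of Theorem 4.3

Fix a finite horizon $T$ and consider only epochs with $T_n\le T$. All bounds below are uniform in $T$.

**Part (a).** Let

$$
\mathcal R_n=\sum_k\sum_j\max_{T_n\le t\le T}\delta_{kj}(z_k(t),z_k^\star)^2 .
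$$

For $T_{n+1}\le t\le T$, inequality (2) gives

$$
d_k(z_k(t),z_k^\star)^2\le\gamma^2\sum_j\max_{T_n\le s\le T}\delta_{kj}(z_j(s),z_j^\star)^2 .
$$

Use $\delta_{kj}\le\beta_{kj}d_k$ and $\delta_{kj}=\delta_{jk}$, and sum over all links. This gives $\mathcal R_{n+1}\le q\mathcal R_n$.

Every strategy is either initial or a response, so likewise $\mathcal R_0\le D(0)^2+q\mathcal R_0$. Since $D(t)^2\le\mathcal R_n$ for $T_n\le t\le T$, the claim follows.

**Part (b).** Append the equilibrium to each trajectory and set

$$
\mathcal J_n=\sum_k\sum_j\mathcal E_{\delta_{kj}}\big(z_k(T_n),\dots,z_k(T),z_k^\star\big).
$$

The sequence of client $k$ in $\mathcal J_{n+1}$ consists of responses, with $z_k^\star$ responding to $z^\star$. Because reads are in order, its view of $j$ is a nondecreasing time change of the sequence of $j$ in $\mathcal J_n$. Lemmas 3.2 and 3.3 and (E1) give

$$
\mathcal J_{n+1}\le56\cdot24000\,\gamma^2\ln^2(2\chi)\,\mathcal J_n\le\tfrac14\mathcal J_n .
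$$

Up to repetitions, each sequence in $\mathcal J_0$ is $z_k(0)$ followed by such a sequence of responses. By (E3), $\mathcal J_0\le\frac34\mathcal J_0+2D(0)^2$. Since $\mathcal J_0$ is finite, $\mathcal J_0\le8D(0)^2$.

By (E2), $D(t)^2\le\mathcal J_n$ for $T_n\le t\le T$, and the sum of squared one-step increments is at most $\mathcal J_0$. $\square$

### D.3. Proof of Theorem 4.4

**An Unstable Recurrence.** Identify two coordinates of each modality with $\mathbb C$. Put $\vartheta=e^{2\pi i/r}$ and

$$
c_s=\frac1{r^2}\sum_{l=0}^{r-1}(l+1)\vartheta^{-ls},\qquad C(w)=\sum_{s=0}^{r-1}c_sw^s .
$$

The circulant matrix $P_{ll'}=c_{(l-l')\bmod r}$ has eigenvalues $C(\vartheta^l)=(l+1)/r$. It is therefore Hermitian with $0\prec P\preceq I$. For $0<s<r$,

$$
c_s=\frac{i\cot(\pi s/r)-1}{2r}=\frac i{2\pi}\Big(\frac1s-\frac1{r-s}\Big)+O(1/r).
$$

Hence, uniformly for $u$ in compact subsets of $\mathbb C$,

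$$
C(e^{-u/r})=\frac{i\ln r}{2\pi}(1-e^{-u})+O(1).
$$

Set $g=7/\ln r$ and $\xi=e^{-u}$. As $r\to\infty$, the function $1-ge^{-u}C(e^{-u/r})$ converges locally uniformly to $1-\frac{7i}{2\pi}\xi(1-\xi)$.

The roots of this quadratic in $\xi$ are nonzero, and their product has modulus $2\pi/7<1$. So the limit vanishes at some $u$ with $\operatorname{Re}u>0$. By Hurwitz's theorem, $1-gw^rC(w)$ has a zero in $0<|w|<1$ for all large $r$.

Define

$$
x_t=1\quad(t<r),\qquad x_{t+r}=g\sum_{s=0}^{r-1}c_sx_{t-s}\quad(t\ge0). \tag{7}
$$

Its generating function satisfies

$$
\sum_{t\ge0}(x_t-1)w^t=\frac{(g/r-1)\,w^r}{(1-w)(1-gw^rC(w))}.
$$

This has a pole inside the unit disk, so $\limsup_t|x_t|^{1/t}>1$.

**Part (b).** Let the clients be the vertices of $K_{r,r}$ and the modalities its edges, with unit weights. The width is $r$. Color the edges properly by $\mathbb Z_r$, and index each client's modalities by color.

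Give every client the response $gP$, start all entries at 1, and update everyone in every round. At round $t$, let $t'$ be the largest integer at most $t$ that is congruent to $l$ modulo $r$. A link of color $l$ reads time $\max\{0,t'-r+1\}$.

This schedule is periodic and in-order. All clients keep identical strategies, and by induction the value read on color $l$ is $x_{t'}$ from (7).

**Part (a).** First consider a star with unit weights, in which a hub $h$ shares a separate modality with each of $j_0,\dots,j_{r-1}$. Give the hub the response $\sqrt g\,P$ and the other clients the scalar response $\sqrt g$. Start all entries at 1.

Let the hub have zero latency. With $t'$ as above, set $\sigma_{j_l}(t)=t'-r+2$ if $t'\ge r$, and $\sigma_{j_l}(t)=0$ otherwise. The table entries of the clients $j_l$ again follow (7).

Now take any system of width $r$. Choose a client $h$, neighbors $j_0,\dots,j_{r-1}$ as in Definition 2.4, and modalities $m_l\in S_{hj_l}$ held by no earlier member of the sequence. Set $\omega_{hj_l}=\varepsilon^l$, and give every other edge weight $\varepsilon^r$.

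In the normalized coordinates $\sqrt{\Omega_{km}}\,z_k^m$, the prototype coefficients are

$$
\omega_{kj}\big/\sqrt{\Omega_{km}\Omega_{jm}} .
$$

They converge as $\varepsilon\to0$, because their squares are bounded rational functions of $\varepsilon$. For $m=m_l$, the coefficient on $\{h,j_l\}$ tends to one. Those on all other edges at $h$ or $j_l$ tend to zero.

On the coordinates $(h,m_l)$ and $(j_l,m_l)$, use the star's responses, starting values and schedule. Give all other clients zero latency. In the limit, these coordinates evolve exactly as in the star.

It remains to pass to $\varepsilon>0$. Over one period, the last $2r$ profiles evolve by a matrix that is continuous in the coefficients. Their starting value is continuous as well.

At $\varepsilon=0$, exponential divergence gives a circle of radius greater than one, free of eigenvalues, such that the starting value has a nonzero spectral component outside it. The corresponding Riesz projection is continuous. That component therefore remains nonzero for small $\varepsilon>0$.

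**Part (c).** Use the system from (b) and one real coordinate per modality. Let $H$ be the symmetric Sylvester–Hadamard matrix, so that $H^2=rI$ and $H\mathbf 1=re_1$. Give every client the response $\gamma P'$, where

$$
P'=\tfrac12I+\frac1{4\sqrt r}H .
$$

Then $0\prec P'\prec I$, and every row of $\gamma P'$ has absolute sum at least $5/4$.

Start at $\mathbf 1$. One synchronous update gives $\frac\gamma2\mathbf 1+\frac54e_1$. Each link now has two past values at least $1/4$ apart.

Suppose each link has two designated past values at least $\Delta$ apart. Perform $2r$ rounds, with all clients acting identically and reading only designated values. For each color $l$, use one round to choose the values that maximize output $l$, and another to choose those that minimize it.

These two outputs differ by at least $5\Delta/4$. Designate them for the next stage. Each stage reads only from the preceding one, so delays are bounded and the gaps grow exponentially. $\square$

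### D.4. Proof of Proposition 4.5

Let $\sigma_j(t)$ index the newest upload of $j$ received by time $t$. Almost surely, $\sigma_j(t)\to\infty$.

For $1\le s\le t$, the event $\sigma_j(t)=s$ depends only on the latencies $L_j(s')$ with $s'\ge s$. The strategy $z_j(s)$ depends only on latencies of uploads numbered below $s$. So the event and the strategy are independent. The event has probability $\pi_j(t-s)$, where

$$
\pi_j(n)=\Pr(L_j\le n)\prod_{i=0}^{n-1}\Pr(L_j>i),\qquad\sum_{n\ge0}\pi_j(n)\le1 .
$$

Also, $h_j=\sum_{t\ge0}\prod_{i=0}^{t-1}\Pr(L_j>i)$ is finite.

Squaring (2) and summing over clients gives

$$
D(t+1)^2\le\gamma^2\sum_{j}d_j\big(z_j(\sigma_j(t)),z_j^\star\big)^2,
$$

where $j$ now ranges over all clients. Take expectations and sum over $t<T$:

$$
\sum_{t=1}^T\mathbb ED(t)^2\le\gamma^2\sum_jh_j\,d_j(z_j(0),z_j^\star)^2+\gamma^2\sum_{t=1}^T\mathbb ED(t)^2 .
$$

Each $z(t)$ takes finitely many values, so these sums are finite. Rearranging and letting $T\to\infty$ proves the bound. In particular, $\sum_tD(t)^2<\infty$ almost surely. $\square$
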